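\documentclass[10pt,conference]{IEEEtran}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ce}{\mathcal{C}_{erg}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{When Fading Adds Only a Bounded Delay\\ in Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle \sloppy

\begin{abstract}
Schedulers for fading broadcast channels are often designed for a
constant channel whose rate region is the ergodic capacity region. We
bound the error of this replacement for the minimum long-run average
bit delay. The fading is i.i.d.\ with a known law, the rate regions
are bounded and convex, and data keep arriving in bursts that take of
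the order of $N$ slots to send. At any fixed load inside the capacity
region, fading adds a number of slots that is bounded in $N$ in three
cases: the bursts have a smooth joint size density and a smoothly
distributed spacing; the arrivals are memoryless and there are two
users; or the arrivals are memoryless and each user is sometimes the
only one that can be served. In the first two cases one bound holds
for all fading laws. In all three, perfect channel prediction gains
only a bounded number of slots. For memoryless arrivals without
further conditions the worst-case error has order $\sqrt N$, already
with three users.
\end{abstract}

\section{Introduction}
Queue-based weighted sum rate maximization stabilizes a wireless
downlink whenever this is possible \cite{TE}. Much less is known about
minimizing the delay. Exact solutions need special structure, such as
the symmetric multiple-access channel of \cite{YC}. For general
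switched systems the optimality results concern the heavy-traffic
limit \cite{Stolyar,Meyn,Xie}.

Zhou and Wunder \cite{ZW} proposed a simple route for the OFDM
broadcast channel (BC). They replace the fading channel by a constant
channel with the ergodic capacity region, solve a delay problem there,
and pass the resulting weight vector to the physical layer. Their
derivation leaves out future arrivals and treats the replacement as
exact. The same replacement, known as time-scale separation, underlies
flow-level studies of opportunistic scheduling \cite{Borst,Aalto}. It
is not exact (see Section V), and the question is how much delay it
hides.

If a burst takes $N$ slots to send, the service it receives fluctuates
by about $\sqrt N$, and imitating the constant channel gives an error
bound of that order. Work on finite-horizon online allocation suggests
that a much better bound needs assumptions on the fading law. Bounded
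regret is known there for finitely many request types, with constants
that depend on the law \cite{AG,VB}. Polylogarithmic regret is known
under regularity conditions \cite{CW}. For general laws the regret can
be a power of the horizon arbitrarily close to the square root
\cite{BKK}. These results do not treat a queue that is refilled
forever.

In this paper we compare the optimal long-run delays of the two
channels, with arrivals, at distance $\epsilon$ from the boundary of
the capacity region. The fading is i.i.d.\ with a known law and the
rates are bounded. Up to factors that depend only on the number of
users and on the traffic, we obtain the following.
\begin{itemize}
\item For bursts with a smooth joint size density and smoothly
distributed spacing, fading adds $O(\epsilon^{-2})$ slots. This holds
for every fading law and all convex rate regions
(Theorem \ref{th:smooth}).
\item For memoryless arrivals, including independent users with
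constant packet sizes, fading adds $O(\epsilon^{-2})$ slots if there
are two users. For any number of users it adds
$O(\kappa^{-1}\epsilon^{-3})$ slots if each has an exclusive rate
$\kappa>0$, as happens under independent outages. Weight vectors that
ignore the channel state suffice (Theorem \ref{th:memoryless}).
\item For memoryless arrivals in general, the worst case has order
$\sqrt N$ (Theorem \ref{th:sqrt}).
\end{itemize}
The constant channel is also a lower bound for schedulers that know
all future channel states, so the same bounds limit the value of
channel prediction. To our knowledge, no steady-state bound that is
uniform in the burst size and the fading law was known. The problem on
the constant channel remains a dynamic program over the queue lengths,
and we do not address its complexity.

The policy behind Theorem \ref{th:smooth} lets each channel state run
through the optimal constant-channel schedule on its own clock.
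Spreading an observed deviation linearly over the remaining plan is an
idea from revenue management \cite{Jasin}, and the matrix potential in
our analysis is of the type used for least squares \cite{LW}. What is
specific here is that the correction only changes how long each
planned action lasts. It therefore needs no curvature of the rate
region. The two-user proof propagates supermodularity in the manner of
\cite{Hajek}. A related use of supermodularity in online scheduling is
\cite{CIP}.

Section II describes the model. Section III studies stability and the
constant channel. Section IV gives the policies and the main results.
Section V shows their limits, and Section VI concludes.

\section{System Model}
\subsection{Physical layer}
There are $M$ users. The channel states $H_1,H_2,\ldots$ are i.i.d.\
with a known law and are independent of the traffic. In state $h$ the
base station may use any rate vector in a compact convex set
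$\mathcal C(h)\subset\R_+^M$. This set depends measurably on $h$ and
is closed downwards, that is, rates may be reduced. We write $|x|$,
$\|x\|$ and $\|x\|_\infty$ for the $\ell_1$, $\ell_2$ and maximum
norms. Rates are bounded, and units are chosen so that
\[
|x|\le 1\qquad\text{for all }x\in\mathcal C(h).
\]
OFDM and MIMO BCs with a short-term power constraint and bounded gains
are included.

A \emph{rate allocation} is a measurable map $x$ with
$x(h)\in\mathcal C(h)$. We write $\av{f}$ for the mean of $f(h)$ under
the fading law. The ergodic capacity region
\[
\Ce=\{\av{x}: x\text{ is a rate allocation}\}
\]
is compact, convex and closed downwards. The \emph{ergodic channel}
offers the region $\Ce$ in every slot.

\subsection{Medium access control layer}
Time is divided into cycles. Cycle $j$ starts with the arrival of a
vector $a_j\in\R_+^M$ and lasts $\theta_j\ge1$ slots. The sequences
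$(a_j)$ and $(\theta_j)$ are i.i.d.\ and independent of each other,
and their laws are known. The end of a cycle is not announced in
advance. The queues start empty. If $q_t$ is the backlog at the start
of slot $t$ and $X_t$ is the rate vector, then $[q_t-X_t]^+$ remains
after the slot.

Let $\rho=\E a/\E\theta\neq0$ be the arrival rate. Throughout, $N$ is
a positive integer, $\sigma\ge1$, $\epsilon>0$, and
\begin{equation}
\theta\le N,\qquad |a|\le\sigma N,\qquad
\rho+\epsilon\mathbf 1\in\Ce .
\end{equation}
In particular $|\rho|\le1$ and $\epsilon\le1$. The letter $K$ denotes
constants that depend \emph{only on $M$ and $\sigma$} and may change
from line to line.

\begin{definition}
The traffic consists of \emph{smooth bursts} if $a/N$ has a density
$\pi$ on $\R^M$ with
\[
\int|\pi(s+u)-\pi(s)|\,ds\le\sigma|u|\qquad\text{for all }u,
\]
and $p_t=\PP(\theta=t)$ satisfies
$\sum_{t\ge0}|p_{t+1}-p_t|\le\sigma/N$.
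\end{definition}

An example is a common frame clock with $\theta$ uniform on the
integers in $[N/2,N]$, where the users receive independent amounts
that are uniform on intervals of length proportional to $N$.

\begin{definition}
The arrivals are \emph{memoryless} if $\theta=1$ and
$\PP(a\ne0)\le\sigma/N$.
\end{definition}

For example, in each slot user $i$ may independently receive a packet
of size $Ns_i$ with probability $\lambda_i/N$.

The average backlog and the average bit delay of a policy are
\begin{equation}
J=\limsup_{L\to\infty}\frac{1}{L\,\E\theta}\,
\E\!\!\sum_{t\le\theta_1+\dots+\theta_L}\!\!|q_t|,
\qquad D=\frac{J}{|\rho|}.
\end{equation}
Positive user weights can be absorbed into the units of each user. The
criterion of \cite{ZW} corresponds to units in which all $\rho_i$ are
equal.

All policies are causal in the traffic. Let $J_{caus}$ be the infimum
of $J$ over policies that know $H_1,\ldots,H_t$ in slot $t$. Let
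$J_{pred}$ be the infimum over policies that know the whole channel
sequence, and $J_{erg}$ the infimum on the ergodic channel. The delays
$D_{caus}$, $D_{pred}$ and $D_{erg}$ are defined accordingly.

\section{System Stability and the Ergodic Channel}
\subsection{Stability and the lower bound}

\begin{lemma}\label{lem:order}
$J_{erg}\le J_{pred}\le J_{caus}\le KN/\epsilon$.
\end{lemma}

\begin{IEEEproof}
Take a policy with channel prediction, and reduce its rates so that
$X_t\le q_t$. The conditional mean of $X_t$ given the traffic lies in
$\Ce$ and depends only on past traffic. These means define a policy on
the ergodic channel with the same expected backlog. This proves the
first inequality, and the second is clear.

For the third, use in every slot one rate allocation with mean
$\rho+\epsilon\mathbf 1$. Call this the \emph{constant policy}. If $y$
and $y'$ are the backlogs just before two successive cycles, then
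\begin{align}
\E\|y'\|^2&\le\|y\|^2-2\epsilon|y|\,\E\theta+\E|a|^2+\E\theta^2
\nonumber\\
&\le\|y\|^2-\big(2\epsilon|y|-(\sigma+1)N\big)\E\theta .
\label{eq:drift}
\end{align}
The expected cost of the cycle is at most $(|y|+\sigma N)\E\theta$.
Summation over the cycles gives the claim. Both estimates also hold on
the ergodic channel.
\end{IEEEproof}

\subsection{Value functions of the ergodic channel}
An \emph{ergodic path} from $z$ is a deterministic sequence
$q_1=z,q_2,\ldots,q_{N+1}$ in $\R_+^M$ with $q_t-q_{t+1}\in\Ce$. Put
\[
\Lambda(z)=\frac{|z|+N/\epsilon}{\epsilon}\ \ge N .
\]

\begin{lemma}\label{lem:value}
There are a number $J_0\in[0,J_{erg}]$ and convex nondecreasing
functions $U,V:\R_+^M\to\R_+$ such that
\begin{align}
V(z)&=\min\ \E\Big[\sum_{t=1}^{\theta}|q_t|+U(q_{\theta+1})\Big],
\label{eq:V}\\
U(y)&=\E V(y+a)-J_0\,\E\theta, \label{eq:U}
\end{align}
where the minimum is over ergodic paths from $z$. The one-sided
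partial derivatives of $U$ and $V$ at $z$ are at most $K\Lambda(z)$.
\end{lemma}

\begin{IEEEproof}
We use the vanishing discount method. Fix $\alpha\in(0,1)$. Let
$U_L(y)$ be the least cost of $L$ cycles on the ergodic channel,
starting just before a cycle with backlog $y$, with discount $\alpha$
per cycle. It is convex and nondecreasing in $y$, and nondecreasing in
$L$. With $R=(2\sigma+1)N/\epsilon$ we claim that
\[
g_L(y):=U_L(y)-U_L(0)\le G(y):=(\|y\|^2+5R^2)/\epsilon .
\]
This holds for $L=0$. Assume it for $L-1$, and use the constant policy
in the first cycle. Then (\ref{eq:drift}) gives
\[
g_L(y)\le G(y)+(R-|y|)\,\E\theta ,
\]
which is the claim if $|y|\ge R$. If $|y|<R$, convexity gives
\[
g_L(y)\le\tfrac12g_L(2y)\le\tfrac12(9R^2/\epsilon+NR)\le G(y).
\]

A difference quotient with step $|y|+R$ now bounds the partial
derivatives of $g_L$ by $K\Lambda(y)$, uniformly in $L$ and $\alpha$.
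Let $L\to\infty$ to obtain the discounted value function
$U_\infty$. By Abel's theorem,
\[
\limsup_{\alpha\to1}\,(1-\alpha)U_\infty(0)\le J_{erg}\,\E\theta .
\]
Along some sequence $\alpha\to1$, the numbers $(1-\alpha)U_\infty(0)$
converge to a limit $J_0\E\theta$, and by the Arzel\`a--Ascoli theorem
$U_\infty-U_\infty(0)$ converges locally uniformly to a function $U$.
Define $V$ by (\ref{eq:V}). Since arrivals are bounded, the discounted
Bellman equation converges to (\ref{eq:U}). Finally, $V$ is convex and
nondecreasing with $0\le V(z)\le N|z|+G(z)$, so the same difference
quotient bounds its derivatives.
\end{IEEEproof}

The next lemma turns a bound for one cycle into a long-run bound. Let
$z_j$ and $y_j$ be the backlogs at the start and at the end of cycle
$j$, so that $z_{j+1}=y_j+a_{j+1}$. Let $c_j$ be the sum of $|q_t|$
over the cycle.

\begin{lemma}\label{lem:verify}
Suppose that a causal policy satisfies
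\begin{multline}\label{eq:verify}
\E[c_j+U(y_j)+\psi(z_{j+1})\mid z_j]\\
\le V(z_j)+\psi(z_j)+b\,\Lambda(z_j)\,\E\theta/N
\end{multline}
for some $b>0$ and some locally bounded $\psi\ge0$. If
$N\ge2b/\epsilon$, it has $J\le J_{erg}+Kb/\epsilon^2$. If
$N<2b/\epsilon$, the constant policy satisfies this bound, whether or
not (\ref{eq:verify}) holds.
\end{lemma}

\begin{IEEEproof}
At most $N$ units are served in a cycle, so
$\E c_j\ge(\E|z_j|-N)\E\theta$. Let $J^L$ be the average cost of the
first $L$ cycles. Summing (\ref{eq:verify}) and using (\ref{eq:U})
gives
\[
J^L\le J_0+\frac{b}{N\epsilon}\Big(J^L+\frac{2N}{\epsilon}\Big)+o(1).
\]
If $N\ge2b/\epsilon$, this and Lemma \ref{lem:order} give
$J\le KN/\epsilon$, and substituting back gives the claim. Otherwise
the constant policy has $J\le KN/\epsilon\le2Kb/\epsilon^2$.
\end{IEEEproof}

\section{Scheduling Policies with Bounded Excess Delay}
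\subsection{Scheduling for smooth bursts}
At the start of a cycle, Algorithm \ref{alg:1} takes an optimal
ergodic path and realizes its steps by rate allocations
$x_1,\ldots,x_N$. For every state $h$ it keeps the time $d_k(h)$ still
to be spent on step $k$. The clocks of all states advance in every
slot, whichever state occurs. After the slot, the remaining times are
adjusted to offset the deviation from the mean rate.

\begin{algorithm}
\caption{Scheduling with State-Dependent Clocks}\label{alg:1}
\begin{algorithmic}
\STATE{\bf(1)} For the backlog $z$ at the start of the cycle, take a
minimizer $q^*$ in (\ref{eq:V}) and rate allocations with
$\av{x_k}=q^*_k-q^*_{k+1}$. Set $d_k^1(h)=1$ for $k=1,\ldots,N$.
\FOR{$t=1,2,\ldots$ until the cycle ends}
\STATE{\bf(2)} Define $\delta_k^t(h)$ by
$\sum_{l\le k}\delta_l^t=\min\{1,\sum_{l\le k}d_l^t\}$.
\STATE{\bf(3)} Transmit at rates
$X_t=\sum_k\delta_k^t(H_t)\,x_k(H_t)$.
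\STATE{\bf(4)} Set $\xi_t=X_t-\av{\sum_k\delta_k^tx_k}$ and
$\bar d_k=d_k^t-\delta_k^t$.
\STATE{\bf(5)} Set $\bar B=5I+\av{\sum_k\bar d_k\,x_kx_k^T}$ and
$\zeta_t=\bar B^{-1}\xi_t$.
\STATE{\bf(6)} Set $d_k^{t+1}(h)=\bar d_k(h)\,(1-x_k(h)\cdot\zeta_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The rates are feasible by convexity. The times stay nonnegative
because $|x_k\cdot\zeta_t|\le2/5$.

\begin{theorem}\label{th:smooth}
For smooth bursts, every fading law and all rate regions as in
Section II,
\[
D_{erg}\le D_{pred}\le D_{caus}\le
D_{erg}+\frac{K}{|\rho|\,\epsilon^2}.
\]
Algorithm \ref{alg:1} attains the upper bound when $N\ge K/\epsilon$.
\end{theorem}

The proof needs two lemmas. In both we let the algorithm run for all
$N$ slots. Put
\[
u_k^t=\sum_{s<t}\delta_k^s,\quad m_k^t=d_k^t+u_k^t-1,\quad
\nu^t=-5\sum_{s<t}\zeta_s .
\]
Thus $u_k^t$ is the time already spent on step $k$. For each $h$,
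$m_k^t(h)$ is a martingale that starts at zero and has increments
$-\bar d_k\,x_k\cdot\zeta_t$. Since $\bar B\zeta_t=\xi_t$, induction
gives
\begin{equation}\label{eq:inv}
z-\sum_{s<t}X_s=q_{N+1}^*+\Big\langle\sum_kd_k^tx_k\Big\rangle+\nu^t .
\end{equation}
The backlog $q_t$ is the positive part of this vector.

The first lemma shows that the clocks drift by only $O(\sqrt{MN})$ in
mean square, however degenerate the matrices $\bar B$ are.

\begin{lemma}\label{lem:clock}
For all measurable $g_k(h)\in[0,1]$ and all $t\le N+1$,
\[
\E\Big\langle\Big(\sum_kg_km_k^t\Big)^2\Big\rangle\le8MN,
\qquad \E\|\nu^t\|^2\le6M .
\]
\end{lemma}

\begin{IEEEproof}
Both processes are martingales, so it suffices to take $t=N+1$. Call
the first expectation $S_g$. For a slot $t\le N$ put
\begin{gather*}
B_t=5I+\Big\langle\sum_kd_k^tx_kx_k^T\Big\rangle,\qquad
\Sigma=B_t-\bar B,\\
Y_t=\sum_kg_kd_k^tx_k,\qquad \bar Y=\sum_kg_k\bar d_kx_k,
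\end{gather*}
and $P=Y_t-\bar Y$, $v=\bar B^{-1}\bar Y$. Since
$\sum_k\delta_k^t\le1$, we have $\Sigma\preceq I$. By the
Cauchy--Schwarz inequality, both $\av{PP^T}$ and the conditional
covariance of $\xi_t$ are at most $\Sigma$. The increment of
$\sum_kg_km_k$ is $-v\cdot\xi_t$. Hence $S_g\le\sum_t\E s_t$, where
$s_t=\av{v^T\Sigma v}$.

We bound $s_t$ with the potential $F_t=\av{Y_t^TB_t^{-1}Y_t}$. For
every vector $\lambda$,
\begin{align*}
2\lambda\cdot Y_t-\lambda^TB_t\lambda
={}&\big[2\lambda\cdot(\bar Y-\tfrac12\Sigma v)
-\lambda^T\bar B\lambda\big]\\
&+\big[2\lambda\cdot(P+\tfrac12\Sigma v)-\lambda^T\Sigma\lambda\big].
\end{align*}
Maximize the two brackets separately. Since
$\Sigma\bar B^{-1}\Sigma\preceq\Sigma/5$, the first is at most
$\bar Y^T\bar B^{-1}\bar Y-\frac{19}{20}v^T\Sigma v$. For almost every
$h$ the vector $P$ lies in the range of $\Sigma$. So the second is at
most $2P^T\Sigma^\dagger P+\frac12v^T\Sigma v$, where $\Sigma^\dagger$
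is the pseudoinverse. Also $\av{P^T\Sigma^\dagger P}\le M$. Therefore
\[
\tfrac{9}{20}s_t\le\av{\bar Y^T\bar B^{-1}\bar Y}-F_t+2M .
\]
The pair $(Y_{t+1},B_{t+1})$ has conditional mean $(\bar Y,\bar B)$,
and $Y^TB^{-1}Y$ is jointly convex. So the first term on the right is
at most the conditional mean of $F_{t+1}$. Summation gives
\[
\tfrac9{20}S_g\le\E F_{N+1}+2MN .
\]
We have $F_{N+1}\le\frac15\langle(\sum_kd_k^{N+1})^2\rangle$. If
$\sum_kd_k^{N+1}(h)>0$, the clock of $h$ has used a full unit in every
slot, and then $\sum_kd_k^{N+1}=\sum_km_k^{N+1}$. Hence
$\E F_{N+1}\le S_1/5$, where $S_1$ refers to $g\equiv1$. Taking
$g\equiv1$ gives $S_1\le8MN$. Then for every $g$,
\[
S_g\le\tfrac{20}{9}\big(\tfrac85+2\big)MN=8MN .
\]

For the second claim, $\bar B^{-1/2}\Sigma\bar B^{-1/2}\preceq I/5$
implies
\[
\bar B^{-1}\Sigma\bar B^{-1}\preceq\tfrac65(\bar B^{-1}-B_t^{-1}).
\]
The trace of the inverse is convex, so
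\[
\E\|\nu^{N+1}\|^2\le30\sum_{t\le N}
\E\big[\tr B_{t+1}^{-1}-\tr B_t^{-1}\big]\le6M .
\]
\end{IEEEproof}

The second lemma shows that this drift has only a second-order cost.
Write the objective in (\ref{eq:V}) as $\sum_{t=1}^{N+1}f_t(q_t)$ with
\[
f_t(q)=\PP(\theta\ge t)\,|q|+p_{t-1}U(q).
\]
The function $V$ is locally Lipschitz, so (\ref{eq:U}) gives
\begin{equation}\label{eq:grad}
\nabla U(y)=\int\nabla V(Ns)\,\pi(s-y/N)\,ds .
\end{equation}
In particular $U$ is continuously differentiable on $\R_+^M$. Put
$\gamma_t=\nabla f_t(q_t^*)\ge0$, $\gamma_{N+2}=0$, and
\[
\Gamma=\sum_{t=1}^{N+1}\|\gamma_{t+1}-\gamma_t\|_\infty .
\]
Note that $\|\gamma_t\|_\infty\le\Gamma$ for all $t$.

\begin{lemma}\label{lem:cycle}
Under Algorithm \ref{alg:1}, $\E|q_t-q_t^*|^2\le KN$ for all
$t\le N+1$, and
\[
\E\sum_{t=1}^{N+1}\gamma_t\cdot(q_t-q_t^*)\le KN\Gamma .
\]
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: the deviation.} Add an idle step $x_{N+1}=0$, with
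$u_{N+1}^t=t-1-\sum_{k\le N}u_k^t\ge0$. Define
\[
A_t=\sum_{k<t}d_k^tx_k-\sum_{k=t}^{N+1}u_k^tx_k .
\]
This is the overdue service minus the service given early. By
(\ref{eq:inv}),
\begin{equation}\label{eq:dev}
z-\sum_{s<t}X_s-q_t^*=\av{A_t}
+\Big\langle\sum_{k=t}^Nm_k^tx_k\Big\rangle+\nu^t .
\end{equation}
Since $\sum_{k\le N+1}u_k^t=t-1$, we also have
\begin{equation}\label{eq:mass}
\sum_{k<t}d_k^t-\sum_{k=t}^{N+1}u_k^t=\sum_{k<t}m_k^t .
\end{equation}
Steps are used in order, and an exhausted step stays exhausted. So one
of the two sums on the left vanishes, and
$|A_t|\le|\sum_{k<t}m_k^t|$. Apply Lemma \ref{lem:clock} to the three
terms of (\ref{eq:dev}), one coordinate at a time for the second.
Taking the positive part does not increase the distance to $q_t^*$, so
the first claim follows.

By (\ref{eq:inv}), $q_t\le z-\sum_{s<t}X_s+[-\nu^t]^+$. The martingale
term of (\ref{eq:dev}) has mean zero, and $\E|\nu^t|\le K$. It
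therefore remains to bound $\sum_t\E\av{\gamma_t\cdot A_t}$.

\emph{Step 2: scalar weights.} For $j\le N$ and almost every $h$,
\begin{equation}\label{eq:swap}
\gamma_{j+1}\cdot(x_j-x_{j+1})\ge0 .
\end{equation}
For $j=N$ this is trivial. For $j<N$, exchange a small fraction of
$x_j$ and $x_{j+1}$ in the states where (\ref{eq:swap}) fails. This
gives an ergodic path that differs from $q^*$ only at time $j+1$. If
those states had positive probability, it would have a smaller cost.

Define $w_{N+1}=0$ and $w_k=\sum_{j=k}^N\omega_j$, where
\[
\omega_j=\gamma_{j+1}\cdot(x_j-x_{j+1})
+2\|\gamma_{j+1}-\gamma_j\|_\infty\ge0 .
\]
Summation by parts gives, for $k<l$,
\begin{multline*}
\sum_{j=k}^{l-1}\gamma_{j+1}\cdot(x_j-x_{j+1})\\
=\gamma_{k+1}\cdot x_k-\gamma_l\cdot x_l
+\sum_{j=k+1}^{l-1}(\gamma_{j+1}-\gamma_j)\cdot x_j .
\end{multline*}
Hence $w_1\le4\Gamma$. For $k<t\le l$ the right side differs from
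$\gamma_t\cdot(x_k-x_l)$ by at most
$2\sum_{j=k+1}^{l-1}\|\gamma_{j+1}-\gamma_j\|_\infty$. Thus
\[
w_k-\gamma_t\cdot x_k\ge w_l-\gamma_t\cdot x_l\qquad(k<t\le l).
\]
Let $\beta_t(h)$ be the maximum of the right side over $l\ge t$. With
(\ref{eq:mass}) we obtain
\[
\gamma_t\cdot A_t\le\sum_{k<t}d_k^tw_k-\sum_{k=t}^Nu_k^tw_k
-\beta_t\sum_{k<t}m_k^t .
\]
Put $Q_j^t=\sum_{k\le j}d_k^t$. For fixed $h$, the numbers $w_k$ and
$\beta_t$ are deterministic and $\E m_k^t=0$. Therefore
\begin{equation}\label{eq:scalar}
\E[\gamma_t\cdot A_t]\le
\sum_{j=1}^N\omega_j\big(\E Q_j^t-[j-t+1]^+\big).
\end{equation}

\emph{Step 3: summation over time.} We have $Q_j^1=j$, and $Q_j^{t+1}$
equals $[Q_j^t-1]^+$ plus the increment of the martingale
$\sum_{k\le j}m_k$. The function $\phi(Q)=Q(Q+1)/2$ satisfies
\[
Q\le\phi(Q)-\phi([Q-1]^+)+\tfrac18\qquad(Q\ge0).
\]
It follows that
\[
\sum_{t=1}^{N+1}\E Q_j^t\le\phi(j)
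+\tfrac12\E\Big(\sum_{k\le j}m_k^{N+1}\Big)^2+\frac{N+1}8 .
\]
The term $\phi(j)=\sum_t[j-t+1]^+$ cancels in the sum of
(\ref{eq:scalar}) over $t$. The last term contributes at most
$(N+1)\Gamma/2$. Since $w_k$ is nonincreasing in $k$,
\[
\sum_j\omega_j\Big(\sum_{k\le j}m_k\Big)^2
=\int_0^{4\Gamma}\Big(\sum_k1_{\{w_k>s\}}m_k\Big)^2ds .
\]
By Lemma \ref{lem:clock}, its mean over $h$ and over the channel
sequence is at most $32MN\Gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:smooth}]
Fix the backlog $z$ at the start of a cycle. For $0\le y,y'\le z$,
Lemma \ref{lem:value} and (\ref{eq:grad}) give
\begin{align*}
\|\nabla U(y)\|_\infty&\le K\Lambda(z),\\
\|\nabla U(y)-\nabla U(y')\|_\infty&\le K\Lambda(z)\,|y-y'|/N .
\end{align*}
The sequence $(p_t)$ has total variation, and hence maximum, at most
$\sigma/N$. The path $q^*$ has length at most $N$. So
$\Gamma\le K\Lambda(z)/N$. The cycle length is independent of the
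channel, so Lemma \ref{lem:cycle} gives
\begin{align*}
&\E[c_j+U(y_j)\mid z_j=z]-V(z)\\
&\quad=\sum_t\E\big[f_t(q_t)-f_t(q_t^*)\big]\\
&\quad\le KN\Gamma+\frac{K\Lambda(z)}N\sum_tp_{t-1}\E|q_t-q_t^*|^2
\le K\Lambda(z).
\end{align*}
Finally, $p_t\le\sigma/N$ implies $\E\theta\ge N/(4\sigma)$. Thus
(\ref{eq:verify}) holds with $\psi=0$ and $b=K$. Lemmas
\ref{lem:order} and \ref{lem:verify} complete the proof.
\end{IEEEproof}

\subsection{Scheduling for memoryless arrivals}
Now let $\theta=1$. Extend $U$ to a convex function on $\R^M$ by
$U(x)=U([x]^+)$. Then
\[
V(z)=|z|+\min_{r\in\Ce}U(z-r).
\]
Choose a measurable minimizer $r(z)\le z$. By the optimality
condition, $r(z)$ maximizes $\mu(z)\cdot r$ over $\Ce$ for some
subgradient $\mu(z)$ of $U$ at $z-r(z)$. Every rate allocation with
mean $r(z)$ then maximizes $\mu(z)\cdot x$ over $\mathcal C(h)$ for
almost every $h$. Algorithm \ref{alg:2} therefore has the two-layer
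form of \cite{ZW}, with weights that take future arrivals into
account.

\begin{algorithm}
\caption{Scheduling with Ergodic Weights}\label{alg:2}
\begin{algorithmic}
\FOR{each slot $t$}
\STATE{\bf(1)} Compute $r(q_t)$ and $\mu(q_t)$ from the backlog alone.
\STATE{\bf(2)} Transmit at rates that maximize $\mu(q_t)\cdot x$ over
$\mathcal C(H_t)$, with ties resolved so that the mean rate is
$r(q_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}
The users have \emph{exclusive rate} $\kappa>0$ if for every
$r\in\Ce$ the vector $(\max\{r_i,\kappa\})_i$ lies in $\Ce$.
\end{definition}

This holds if, for each user, the states in which nobody else can be
served give that user a mean rate of at least $\kappa$. Some
$\kappa>0$ exists if the users are in outage independently, each with
a probability strictly between zero and one. In that case $\kappa$ may
be exponentially small in $M$.

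\begin{theorem}\label{th:memoryless}
Let the arrivals be memoryless.

(a) If $M=2$, then for every fading law
\[
D_{caus}\le D_{erg}+\frac{K}{|\rho|\,\epsilon^2}.
\]

(b) If the users have exclusive rate $\kappa$, then for every $M$
\[
D_{caus}\le D_{erg}+\frac{K}{|\rho|\,\kappa\,\epsilon^3}.
\]
Algorithm \ref{alg:2} attains these bounds when $N\ge K/\epsilon$ and
$N\ge K/(\kappa\epsilon^2)$, respectively.
\end{theorem}

\begin{IEEEproof}[Proof of (a)]
A convex supermodular function $f$ satisfies
\begin{equation}\label{eq:dir}
f(x+v)+f(x+w-v)\le f(x)+f(x+w)
\end{equation}
whenever $0\le v\le w$. By convexity alone, (\ref{eq:dir}) also holds
for arbitrary $w$ if $v=\tau w$ with $\tau\in[0,1]$.

We first show that $U$ is supermodular. Sums, shifts, positive parts
of the arguments and limits preserve supermodularity. By the
construction in Lemma \ref{lem:value}, it suffices to show that
$g(z)=\min_{r\in\Ce}f(z-r)$ is supermodular when $f$ is convex,
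nondecreasing and supermodular on $\R^2$.

Let $\alpha,\beta\ge0$, and take Pareto-maximal minimizers $r$ at $z$
and $r'$ at $z+(\alpha,\beta)$. After exchanging the users if
necessary, $r'-r=(s,-t)$ with $s,t\ge0$. For $\lambda\in[0,1]$ use the
rate $r+\lambda(r'-r)$ at $z+(\alpha,0)$ and the rate
$r'-\lambda(r'-r)$ at $z+(0,\beta)$. The required inequality follows
from (\ref{eq:dir}) with
\[
x=z-r,\quad w=(\alpha-s,\beta+t),\quad v=(\alpha-\lambda s,\lambda t).
\]
If $s\le\alpha$, take $\lambda=1$, so that $0\le v\le w$. If
$s>\alpha$, put $\tau=(\lambda s-\alpha)/(s-\alpha)$. The quantity
$\lambda t-\tau(\beta+t)$ is nonnegative at $\lambda=\alpha/s$ and
nonpositive at $\lambda=1$. At a zero between them we have $v=\tau w$
with $\tau\in[0,1]$. So $U$ is supermodular.

Let $\hat z$ be obtained from $z$ by adding one to each positive
coordinate, and put
\[
\psi(z)=U(\hat z)-U(z)\in[0,K\Lambda(z)].
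\]
Consider a slot with backlog $z$ and rates $X$. Write $r=r(z)$ and
$y=[z-X]^+$. Since $r\le z$, empty queues get rate zero. Hence
$\hat y\le\hat z-X$ and $z\le\hat z-X$. Let $\gamma$ be the vector of
right partial derivatives of $U$ at $z$. Convexity and supermodularity
give
\begin{gather*}
U(\hat z)-U(\hat z-X)\ge U(z+X)-U(z)\ge\gamma\cdot X,\\
U(z)-U(z-r)\le\gamma\cdot r .
\end{gather*}
Since $\E X=r$, it follows that
\[
\E[U(y)+\psi(y)]=\E U(\hat y)\le U(z-r)+\psi(z).
\]
The next arrival raises the mean of $\psi$ by at most
$(\sigma/N)K\Lambda(z)$. So (\ref{eq:verify}) holds with $b=K$, and
Lemma \ref{lem:verify} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (b)]
By Lemma \ref{lem:verify} we may assume that
$N\ge K/(\kappa\epsilon^2)$ with $K$ large. We show that for $y\ge0$
and $\|u\|_\infty\le1$,
\begin{equation}\label{eq:second}
U(y+u)+U(y-u)-2U(y)\le\frac{K\Lambda(y)}{\kappa\epsilon N}.
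\end{equation}
This suffices. Take $y=z-r(z)$ and $u=X-r(z)$. Since
$\E U(y+u)\ge U(y)$, we get (\ref{eq:verify}) with $\psi=0$ and
$b=K/(\kappa\epsilon)$.

On the ergodic channel, raise each coordinate of $r(z)$ to at least
$\kappa$. The rate remains feasible and optimal. Run this policy from
$y$, and call its rates $r_1,r_2,\ldots$. Offer the same rates to a
system started from $[x]^+$. Its backlog after slot $t$ is
\[
y_t(x)=\max\{x,I_t\}-Z_t,
\]
where $Z_t=\sum_{s\le t}(r_s-a_s)$, $I_t=\max_{0\le s\le t}Z_s$, and
maxima are taken coordinatewise. By Lemma \ref{lem:value},
\begin{equation}\label{eq:same}
U(x)\le\E\Big[\sum_{t=0}^{n-1}\big(|y_t(x)|+|\rho|-J_0\big)
+U(y_n(x))\Big],
\end{equation}
with equality for $x=y$. Write $y_t=y_t(y)$ and fix a user $i$.

Lower the $i$-th coordinate of $y$ by $\eta$ in (\ref{eq:same}),
divide by $\eta$, and let $\eta\to0$ and then $n\to\infty$. This
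bounds the mean time until queue $i$ is empty by the left partial
derivative of $U$. So from any state $y'$ this mean time is at most
$K\Lambda(y')$. By Wald's identity and $|\rho|\le1$, the mean of
$\Lambda$ at that time, or at any earlier stopping time, is at most
$K\Lambda(y')/\epsilon$.

The $i$-th coordinate of $y_t(y+u)+y_t(y-u)-2y_t$ is at most one, and
it vanishes unless $|I_{t,i}-y_i|<1$. We bound the mean number $T_i$
of such slots. Let $t_0$ be the first time with $I_{t,i}>y_i-1$. At
that time queue $i$ holds less than one unit, and it has not been
empty before. Hence $\E\Lambda(y_{t_0})\le K\Lambda(y)/\epsilon$. The
service left unused by user $i$ up to time $t$ is $[I_{t,i}-y_i]^+$,
so the counted slots end once this reaches one.

From $t_0$ on we make trials. A trial starts in a state $y'$ with
$y_i'<1$. It succeeds if the next $n_0=\lceil2/\kappa\rceil$ slots
bring no data, and then at least one unit is left unused. Otherwise it
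fails at the first arrival. We then wait until queue $i$ is empty and
start a new trial in the state $y''$ reached.

A trial fails with probability at most $n_0\sigma/N$. So its mean
duration, including the wait, is at most $K\Lambda(y')/(\kappa N)$.
Moreover,
\[
\E[\Lambda(y'');\text{failure}]
\le\frac{n_0\sigma}{N}\cdot\frac{K\Lambda(y')}{\epsilon}
\le\frac{\Lambda(y')}2 .
\]
Summing the geometric series gives
$T_i\le K\Lambda(y)/(\kappa\epsilon N)$.

Once every user has had a successful trial, the systems started from
$y$ and $y\pm u$ coincide. The time $t^*$ at which this happens has
finite mean, so $n\PP(t^*>n)\to0$. Arrivals are bounded, so
$\Lambda(y_n)$ grows at most linearly in $n$. Hence the second
difference of the terminal term in (\ref{eq:same}) tends to zero in
mean. The left side of (\ref{eq:second}) is therefore at most
$\sum_iT_i$.
\end{IEEEproof}

\section{Limits of the Ergodic Approximation}
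The excess delay in Theorem \ref{th:memoryless} need not vanish as $N$
grows. Take one user with memoryless packets of size $N$, and a rate
that is $1$ or $0$ with equal probability, so that
$\epsilon=1/2-\rho$. Serving whenever possible is optimal. Balancing
the stationary second moment of the backlog gives
\[
2\epsilon J=\E a^2-2\rho^2+c\rho,
\]
with $c=1$ on the fading channel and $c=1/2$ on the ergodic channel.
Thus $D_{caus}-D_{erg}=1/(4\epsilon)$ for every $N$.

Without the conditions of Theorem \ref{th:memoryless}, the excess can
be unbounded.

\begin{theorem}\label{th:sqrt}
For memoryless arrivals,
\[
D_{caus}\le D_{erg}+\frac{K\sqrt N}{|\rho|\,\epsilon}.
\]
There are a channel with three users and two states, and memoryless
arrivals with fixed $\sigma$, $\rho$ and $\epsilon$, such that
$D_{pred}\ge D_{erg}+c\sqrt N$ for some $c>0$ and all large $N$. In
this example two of the users receive their packets simultaneously.
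\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} Simulate a policy for the ergodic channel, with
actual departures $r_t$ and backlogs $y_t$ after service. Put
$\eta=N^{-1/2}$, and use a rate allocation with mean
$(1-\eta)r_t+\eta(\rho+\epsilon\mathbf 1)$. The true backlog after
service is at most $(1-\eta)y_t+d_t$, where $d_0=0$ and
\[
d_t=[d_{t-1}+\eta a_t+(1-\eta)r_t-X_t]^+ .
\]
The term added to $d_{t-1}$ has conditional mean
$-\eta\epsilon\mathbf 1$ and second moment at most $K$. As in
(\ref{eq:drift}), the average of $\E|d_t|$ is at most
$K/(\eta\epsilon)$.

\emph{The example.} We allow $|x|\le4$; dividing all amounts by four
restores the normalization. The states $h=1,2$ are equally likely and
$\mathcal C(h)=\mathcal A+\mathcal B_h$. Here $\mathcal A$ is the
downward closed convex hull of $(1,1,0)$ and $(0,0,1)$, and
$\mathcal B_h$ is that of the $h$-th unit vector and $(0,0,2)$. In
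each slot the arrival is $N(1,1,0)$ or $N(0,0,4)$, each with
probability $1/(4N)$, and zero otherwise. Then $\rho=(1/4,1/4,1)$,
while $(1,1,2)\in\Ce$.

Write $s=q_1+q_2$ and define the workloads
\[
W^1=2s+q_3,\qquad W^2=s+2q_3 .
\]
Their sum is $3|q|$, and each falls by at most $6$ per slot.

Consider the following reference policy on the ergodic channel, which
treats users 1 and 2 equally. If $s,q_3\ge2$, it serves $2$ units of
each. If one of $s,q_3$ equals $v<2$, it clears that one and serves as
much of the other as it can, up to $3-v/2$. If $s>0$ after a slot,
then $W^1$ has fallen by $6$ in it. The same holds for $q_3$ and
$W^2$.

Take any policy with channel prediction, with rates reduced so that
$X_t\le q_t$. Mark its backlogs by a tilde, and condition on the
traffic. Let $\Delta_t^k$ be the mean of $\tilde W^k-W^k$ after slot
$t$. We claim that $\Delta_t^k\ge0$ always. By induction this is clear
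for $k=1$ if $s>0$, and for $k=2$ if $q_3>0$. If $s=0<q_3$, then
\[
W^1=W^2/2\le\E\tilde W^2/2\le\E\tilde W^1 .
\]
The case $q_3=0<s$ is symmetric, and the empty case is trivial.

Suppose the reference system is empty after some slot, which we call
slot $0$. Consider the event that $N(1,1,0)$ arrives in slot $1$, that
$N(0,0,4)$ arrives in a slot $n+1$ with $N/6\le n\le N/3$, and that
nothing else arrives up to slot $2N$. Take $t'\in[N/2,3N/4]$ and
$t''\in[N,5N/4]$. In the reference system $s>0$ after slots
$1,\ldots,t'$, and $q_3>0$ after slots $n+1,\ldots,t''$. Also $s=0$
after slot $t''$. Let $\ell_t^k\ge0$ be $6$ minus the amount of
$\tilde W^k$ served in slot $t$. Then
\begin{gather*}
\Delta_{t'}^1=\E\tilde W_0^1+\E\sum_{t=1}^{t'}\ell_t^1,\qquad
\Delta_{t''}^2\ge\E\sum_{t=n+1}^{t''}\ell_t^2,\\
\E\tilde s_{t''}=(2\Delta^1_{t''}-\Delta^2_{t''})/3\le\Delta_{t''}^1 .
\end{gather*}

Let $\chi_t=1$ in state $1$ and $\chi_t=-1$ in state $2$. In these
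states $(X_{t,1},X_{t,2})$ is at most $(2,1)$ and $(1,2)$,
respectively, and always $\max\{X_{t,1},X_{t,2}\}+X_{t,3}\le3$. Hence
\begin{align*}
|X_{t,1}-X_{t,2}-\chi_t|&\le(\ell_t^1+X_{t,3})/2,\\
|X_{t,1}-X_{t,2}|&\le\ell_t^2 .
\end{align*}
Use the first bound for $t\le n$ and the second for $t>n$. Up to slot
$n$, user 3 can receive only its initial backlog. Users 1 and 2 get
equal arrivals, so
$|\sum_{t\le t''}(X_{t,1}-X_{t,2})|\le\tilde s_0+\tilde s_{t''}$.
Together these give
\[
\sqrt{n/3}\le\E\Big|\sum_{t=1}^n\chi_t\Big|
\le\Delta_{t'}^1+\Delta_{t''}^1+\Delta_{t''}^2 .
\]
Averaging over $t'$ and $t''$ shows that each such event contributes
an excess cost of order at least $N^{3/2}$.

A slot after which the reference system is nonempty serves at least
$3$ units, and $|\rho|=3/2$. So in expectation at least half of the
slots leave it empty. Each of them is followed by the event with
probability of order $1/N$. Different events occupy disjoint
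intervals, and the excess is nonnegative at all other times. The
average excess is therefore at least of order $\sqrt N$.
\end{IEEEproof}

\section{Conclusion}
Under i.i.d.\ fading with bounded rates, the traffic and the ergodic
capacity region determine the minimum delay up to a number of slots
that does not grow with the burst size. We proved this for smooth
bursts, and for memoryless arrivals with two users or with exclusive
rates. For memoryless arrivals in general the error can have order
$\sqrt N$.

Two questions remain open. The first is the best dependence on
$\epsilon$. The second concerns the OFDM BC with three or more users,
independent memoryless arrivals and no exclusive rate. There we have
only the $O(\sqrt N)$ bound, and the example of Theorem \ref{th:sqrt}
is not of that form.

\end{document}
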